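# A Short Convergence Proof for a Line Search Filter SQP Method, with a Necessary Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin's convergence theorem for a line search filter SQP method states that the method either stops at a KKT point or produces a sequence whose limit points are all feasible and include a KKT point. We show that the last assertion is false as stated, because nothing limits how much the restoration phase may raise the objective. We then give a short, self-contained proof of the corrected theorem. Termination at a KKT point or feasibility of all limit points follows from Jin's assumptions alone. A KKT limit point exists if, in addition, restoration raises the objective by at most $o(\sqrt\theta)$, where $\theta$ is the constraint violation. This bound cannot be relaxed to $O(\sqrt\theta)$.

## 1. Introduction

We are concerned with the problem

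$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j\in I=\{1,\dots,m\},\tag{P}$$

where $f$ and the $g_j$ are smooth real functions on $R^n$. Its constraint violation is $\theta(x)=\max\{0,g_1(x),\dots,g_m(x)\}$.

Sequential quadratic programming (SQP) methods for (P) have to cope with linearized constraints that may be inconsistent. Pantoja and Mayne [1] did so with a penalized slack variable. These methods also need a rule for accepting steps. For this purpose Fletcher and Leyffer [2] introduced the filter. Its convergence was proved for trust region methods by Fletcher, Leyffer, and Toint [3] and for line search methods by Wächter and Biegler [4].

The analysis in [4] is still the model for line search filter methods; see Xu and Shames [5] for a recent instance. Kiessling, Leyffer, and Vanaret [6] obtain a streamlined analysis by replacing the filter with a funnel, but they prove stationarity only for a trust region method.

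Jin [7] combined a subproblem of the type in [1] with the filter of [4]. His main result [7, Theorem 18] says that, under assumptions (A1)–(A4) below, the method either stops at a KKT point, or has only feasible limit points, at least one of which is a KKT point. The proof uses fourteen auxiliary statements, three of which rely on proofs in [4].

**That theorem cannot be proved exactly as printed, because it is false.** The restoration phase in [7] may be any procedure that returns a less infeasible acceptable point. For every choice of the parameters, we construct a convex problem and such a procedure for which the iterates converge to a feasible point that is not a KKT point (Proposition 10).

We prove all the conclusions of [7, Theorem 18], for the same algorithm and the same parameters, under one further hypothesis (A5): a restoration step raises $f$ by at most $o(\sqrt\theta)$ (Theorem 7). The hypothesis is used only for the KKT limit point. It holds, for example, for projection onto the feasible set, and for descent methods on $\theta$ whose step lengths are bounded by a multiple of the decrease achieved. The counterexample violates it only by having an increase asymptotic to $2\sqrt\theta$.

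The proof consists of four lemmas and imports no convergence result. It needs no area argument, no separate proof that the penalty parameter settles, and no case distinction according to whether the filter is finite. Its main observation is this. If the search directions stay away from zero, then $f+\sigma\sqrt\theta$ eventually decreases for a small $\sigma>0$. The filter is then unable to reject a step of a certain fixed length.

Several ingredients have precedents. The feasibility lemma is a condensed form of [4, Theorem 1], and the multiplier argument is the standard one used in [7]. Bounding the restoration step by the infeasibility is a familiar requirement in inexact restoration [8] and in the filter method of Gonzaga, Karas, and Vanti [9]. A decrease of $f$ of the order of the square root of the room left by the filter is the key estimate in [9] and in Ribeiro, Karas, and Gonzaga [10]. We have not seen $f+\sigma\sqrt\theta$ used as a monotone quantity in this setting, nor the counterexample.

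Sections 2 and 3 recall the filter and the algorithm. Section 4 proves convergence, Section 5 gives the counterexample, and Section 6 concludes.

## 2. The Line Search Filter Technique

Fix $\gamma_\theta,\gamma_f\in(0,1)$, $\rho,\eta\in(0,1/2)$, and $\delta,s_\theta,u>0$. Jin takes $s_\theta<1$, but we do not need this restriction. For an iterate $x_k$ with search direction $d_k$, write

$$f_k=f(x_k),\qquad \theta_k=\theta(x_k),\qquad \mu_k=-\nabla f(x_k)^Td_k .$$

A point $x$ gives *sufficient reduction* with respect to $x_k$ if

$$\theta(x)\le(1-\gamma_\theta)\theta_k\quad\text{or}\quad f(x)\le f_k-\gamma_f\theta_k.\tag{1}$$

The filter $\mathcal F_k$ is a set of forbidden pairs $(\theta,f)$, and $x$ is *acceptable* to it if $(\theta(x),f(x))\notin\mathcal F_k$. Initially $\mathcal F_1=\{(\theta,f):\theta\ge u\}$. To *augment* the filter at iteration $k$ is to add the quadrant

$$Q_k=\{(\theta,f):\ \theta\ge(1-\gamma_\theta)\theta_k,\ \ f\ge f_k-\gamma_f\theta_k\}.\tag{2}$$

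When $\mu_k>0$, the line search uses the switching condition

$$\alpha\mu_k>\delta\theta_k^{s_\theta},\tag{3}$$

the Armijo condition

$$f(x_k+\alpha d_k)\le f_k-\eta\alpha\mu_k,\tag{4}$$

and the minimal step size

$$\alpha_k^{\min}=\min\left\{\gamma_\theta,\ \frac{\gamma_f\theta_k}{\mu_k},\ \frac{\delta\theta_k^{s_\theta}}{\mu_k}\right\}.\tag{5}$$

Observe that (3) implies $\alpha>\alpha_k^{\min}$.

## 3. Statement of the Algorithm

Given $b_k>0$ and a symmetric positive definite matrix $B_k$, let $(d_k,t_k)$ solve

$$\begin{aligned}\min\quad&\nabla f(x_k)^Td+\tfrac12d^TB_kd+b_kt\\ \text{s.t.}\quad& g_j(x_k)+\nabla g_j(x_k)^Td\le t\quad(j\in I),\qquad 0\le t\le\theta_k.\end{aligned}\tag{6}$$

Let $\lambda_k\ge0$ be the multiplier vector of the linearized constraints. The KKT conditions of (6) give

$$\begin{gathered}\nabla f(x_k)+B_kd_k+\sum_{j\in I}(\lambda_k)_j\nabla g_j(x_k)=0,\\ (\lambda_k)_j\big(g_j(x_k)+\nabla g_j(x_k)^Td_k-t_k\big)=0\quad(j\in I),\\ b_k\le\|\lambda_k\|_1\quad\text{if } t_k>0.\end{gathered}\tag{7}$$

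Comparing $(d_k,t_k)$ with the feasible pair $(0,\theta_k)$ gives

$$\mu_k\ge\tfrac12d_k^TB_kd_k-b_k\theta_k.\tag{8}$$

**Algorithm 1** (Jin [7]). Choose $x_1$, $B_1$, and $b_1,\delta_1,\delta_2>0$. For $k=1,2,\dots$, proceed as follows.

*Step 1.* Solve (6). If $d_k=0$ and $t_k=0$, stop.

*Step 2.* If $d_k=0$ and $t_k>0$, set $x_{k+1}=x_k$ and go to Step 5. This is a *null* iteration.

*Step 3.* If $\mu_k>0$, try $\alpha=1,\rho,\rho^2,\dots$ as long as $\alpha\ge\alpha_k^{\min}$. Take the first $\alpha$ for which $x_k+\alpha d_k$ is acceptable to $\mathcal F_k$ and one of the following occurs:

- (3) and (4) hold (an *$f$-type* iteration);
- (3) fails and $x_k+\alpha d_k$ satisfies (1) (an *$h$-type* iteration).

If such an $\alpha$ is found, set $\alpha_k=\alpha$ and $x_{k+1}=x_k+\alpha_kd_k$, and go to Step 5.

*Step 4.* Obtain from a restoration procedure a point $x_{k+1}$ that has $\theta_{k+1}\le\theta_k$, satisfies (1), and is acceptable to $\mathcal F_k$. This is a *restoration* iteration.

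*Step 5.* After an $h$-type or restoration iteration, set $\mathcal F_{k+1}=\mathcal F_k\cup Q_k$. Otherwise set $\mathcal F_{k+1}=\mathcal F_k$.

*Step 6.* After a restoration iteration, keep $b_k$ and $B_k$. Otherwise choose $B_{k+1}$ and, with $0^{-1}=\infty$, set

$$b_{k+1}=\begin{cases}b_k+\delta_2&\text{if } b_k<\min\{\|d_k\|^{-1},\ \|\lambda_k\|_1+\delta_1\},\\ b_k&\text{otherwise.}\end{cases}\tag{9}$$

*Remark 2.* The requirements in Step 4 are those of [7, Section 2 and Remark 3]. As in [7], restoration is assumed to succeed. The printed algorithm does not mention augmenting the filter after restoration, but [7] relies on this in the proof of its Lemma 6, and it is part of the method in [4]. Remark 11 shows that it cannot be omitted.

Let $\mathcal A$ be the set of iterations at which the filter is augmented. Then

$$l\in\mathcal A,\ k>l\quad\Longrightarrow\quad\theta_k\le(1-\gamma_\theta)\theta_l\quad\text{or}\quad f_k\le f_l-\gamma_f\theta_l.\tag{10}$$

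Indeed, either $x_k=x_{l+1}$, which satisfies (1) with respect to $x_l$, or $x_k$ was accepted by a filter containing $Q_l$.

## 4. Global Convergence

The following assumptions, taken from [7], are in force throughout this section.

**(A1)** The iterates lie in a compact set $X$.

**(A2)** The functions $f$ and $g_j$ are twice continuously differentiable.

**(A3)** At each $x\in X$, the gradients $\nabla g_j(x)$ with $j\in I(x)=\{j:g_j(x)=\theta(x)\}$ are linearly independent.

**(A4)** There are $q\ge p>0$ with $p\|d\|^2\le d^TB_kd\le q\|d\|^2$ for all $k$ and $d$.

The additional hypothesis is used only where it is named.

**(A5)** For each $\zeta>0$, all but finitely many restoration iterations $k$ satisfy $f_{k+1}\le f_k+\zeta\sqrt{\theta_k}$.

We first check that the algorithm is well defined.

**Lemma 3.** *Every line search is finite, $\theta_k>0$ for $k\in\mathcal A$, and for each $k$ there is $\tau_k>0$ with $\mathcal F_k\subset\{\theta\ge\tau_k\}$.*

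*Proof.* Use induction on $k$, starting from $\tau_1=u$. If $\theta_k>0$, then a line search has $\alpha_k^{\min}>0$, and we may take $\tau_{k+1}=\min\{\tau_k,(1-\gamma_\theta)\theta_k\}$.

If $\theta_k=0$ and the algorithm does not stop, then $d_k\ne0$. Hence $\mu_k>0$ by (8), and $\alpha_k^{\min}=0$. Every small $\alpha>0$ satisfies (3), (4), and $\theta(x_k+\alpha d_k)<\tau_k$. So the iteration is of $f$-type and the filter is unchanged. □

In Lemmas 4–6 we suppose that the algorithm never stops. The next lemma serves both to exclude an endless run of null iterations and to identify KKT points.

**Lemma 4.** *(i) Suppose that $x_k\to\bar x$, $d_k\to0$, and $t_k\to\theta(\bar x)$ along a subsequence. Then $\lambda_k$ converges along it to some $\bar\lambda\ge0$ that vanishes outside $I(\bar x)$ and satisfies $\nabla f(\bar x)+\sum_j\bar\lambda_j\nabla g_j(\bar x)=0$.*

*(ii) Infinitely many iterations are not null.*

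*Proof.* (i) For $j\notin I(\bar x)$, the $j$th constraint of (6) is eventually slack, so $(\lambda_k)_j=0$. By (7) and (A4),

$$\sum_{j\in I(\bar x)}(\lambda_k)_j\nabla g_j(x_k)\longrightarrow-\nabla f(\bar x).$$

The gradients in this sum tend to linearly independent vectors by (A3), so the coefficients converge.

(ii) Otherwise, for all large $k$ we have $x_k=\bar x$, $d_k=0$, and hence $t_k=\theta(\bar x)>0$. Then $b_k\le\|\lambda_k\|_1$ by (7), so (9) gives $b_k\to\infty$. But $\lambda_k$ is bounded by (i), a contradiction. □

**Lemma 5.** *We have $\theta_k\to0$.*

*Proof.* Suppose that $\bar\theta=\limsup\theta_k>0$, and choose $\tau$ with $(1-\gamma_\theta)\bar\theta<\tau<\bar\theta$. Choose $N$ such that $(1-\gamma_\theta)\theta_l<\tau$ for all $l\ge N$. Null iterations do not move the iterate, so by Lemma 4(ii) there are infinitely many non-null iterations $k\ge N$ with $\theta_k>\tau$. Let $k<k'$ be two of them. By (10),

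$$f_{k'}\le f_l-\gamma_f\theta_l\qquad\text{for every } l\in\mathcal A\text{ with } k\le l<k'.$$

If $k\in\mathcal A$, this gives $f_{k'}\le f_k-\gamma_f\tau$.

Otherwise $k$ is of $f$-type. Let $l$ be the first element of $\mathcal A$ between $k$ and $k'$, or $l=k'$ if there is none. Iterations outside $\mathcal A$ do not raise $f$, so (3) and (4) give

$$f_{k'}\le f_l\le f_{k+1}\le f_k-\eta\delta\tau^{s_\theta}.$$

In both cases $f$ falls by a fixed positive amount from each such iteration to the next. This is impossible on $X$. □

The following lemma is the main step.

**Lemma 6.** *If (A5) holds, then $\liminf\|d_k\|=0$.*

*Proof.* Suppose that $\|d_k\|\ge\epsilon>0$ for all large $k$. Then (9) keeps $b_k$ bounded, so $b_k\theta_k\to0$. From (8), (A4), and $\mu_k\le\|\nabla f(x_k)\|\,\|d_k\|$, we see that $d_k$ is bounded and that $\mu_k\ge\mu:=p\epsilon^2/4$ for large $k$.

For $\alpha\in(0,1]$, the constraints of (6) give

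$$g_j(x_k)+\alpha\nabla g_j(x_k)^Td_k\le(1-\alpha)\theta_k+\alpha t_k\le\theta_k.$$

By Taylor's theorem there is therefore a constant $C>0$ such that

$$f(x_k+\alpha d_k)\le f_k-\alpha\mu_k+C\alpha^2,\qquad\theta(x_k+\alpha d_k)\le\theta_k+C^2\alpha^2.\tag{11}$$

Put

$$\bar\alpha=\min\left\{1,\frac{(1-\eta)\mu}{C}\right\},\qquad\kappa=\frac{\eta\mu}{2C},\qquad\sigma=\frac\kappa2\sqrt{1-\gamma_\theta}.$$

For large $k$, every $\alpha\le\bar\alpha$ satisfies (4), and every $\alpha\in(0,1]$ satisfying (4) has

$$f(x_k+\alpha d_k)\le f_k-2\kappa C\alpha,\qquad\sqrt{\theta(x_k+\alpha d_k)}\le\sqrt{\theta_k}+C\alpha.\tag{12}$$

By Lemma 5 and (A5), we can choose $N$ so that for $k\ge N$ all of the above holds, together with

$$\delta\theta_k^{s_\theta}\le\mu\bar\alpha,\qquad\gamma_f\theta_k\le\sigma\sqrt{\theta_k},\tag{13}$$

and so that restoration iterations $k\ge N$ satisfy

$$f_{k+1}-f_k\le\sigma\big(1-\sqrt{1-\gamma_\theta}\big)\sqrt{\theta_k}.\tag{14}$$

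*The sequence $\psi_k=f_k+\sigma\sqrt{\theta_k}$ is nonincreasing for $k\ge N$.* An $h$-type step violates (3), so it has $\alpha_k\le\bar\alpha$ by (13). Thus every step accepted by the line search satisfies (4), and (12) gives $\psi_{k+1}\le\psi_k$. A restoration step has $\theta_{k+1}\le\theta_k$. By (1), it either lowers $f$ or has $\theta_{k+1}\le(1-\gamma_\theta)\theta_k$, in which case we use (14). Either way, $\psi_{k+1}\le\psi_k$.

*The filter is confined.* If $N\le l<k$ and $(\theta,f)\in Q_l$, then (2) and (13) give

$$f+\kappa\sqrt\theta\ \ge\ f_l-\gamma_f\theta_l+2\sigma\sqrt{\theta_l}\ \ge\ \psi_l\ \ge\ \psi_k\ \ge\ f_k.$$

With $\tau_N$ from Lemma 3, it follows that

$$\mathcal F_k\subset\{\theta\ge\tau_N\}\cup\{f+\kappa\sqrt\theta\ge f_k\}\qquad(k\ge N).\tag{15}$$

*A fixed step size passes every test.* Fix a power $\alpha_*$ of $\rho$ with $\alpha_*\le\bar\alpha$ and $C\alpha_*<\sqrt{\tau_N}$. Since $\theta_k\to0$, (12) shows that for large $k$ the point $x=x_k+\alpha_*d_k$ satisfies

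$$\theta(x)<\tau_N,\qquad f(x)+\kappa\sqrt{\theta(x)}\le f_k+\kappa\sqrt{\theta_k}-\kappa C\alpha_*<f_k.$$

By (15), this point is acceptable. For large $k$, the step size $\alpha_*$ also satisfies (3) and (4), and in particular it exceeds $\alpha_k^{\min}$. The line search therefore succeeds with $\alpha_k\ge\alpha_*$. By (12), $f_{k+1}\le f_k-2\kappa C\alpha_*$ for all large $k$, which is impossible on $X$. □

**Theorem 7.** *Under (A1)–(A4), Algorithm 1 has one of the following outcomes.*

*(A) It stops at a KKT point of (P).*

*(B) It generates an infinite sequence with $\theta(x_k)\to0$, so that every limit point is feasible. If (A5) also holds, then along some subsequence $d_k\to0$, $t_k\to0$, and $x_k$ converges to a KKT point of (P).*

*Proof.* If $d_k=0$ and $t_k=0$, then $x_k$ is feasible by (6) and is a KKT point by (7).

If the algorithm never stops, then $\theta_k\to0$ by Lemma 5, and so $t_k\to0$. Under (A5), Lemma 6 and (A1) give a subsequence with $d_k\to0$ and $x_k\to x^*$. Since $\theta(x^*)=0$, the set $I(x^*)$ is the active set at $x^*$. Lemma 4(i) now gives the KKT conditions at $x^*$. □

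The next two remarks are not needed for the proof. They describe situations in which (A5) does not have to be assumed separately.

*Remark 8.* Assumption (A5) is trivially true if restoration occurs finitely often. Since $f$ is Lipschitz on $X$ and $\theta_k\to0$, it is also true if the restoration steps satisfy $\|x_{k+1}-x_k\|=O(\theta_k)$. Here are two cases in which they do.

(a) Restoration moves through points $y_0=x_k,\dots,y_r=x_{k+1}$ with $\|y_{i+1}-y_i\|\le L(\theta(y_i)-\theta(y_{i+1}))$ for a fixed $L$. Summing over $i$ gives the bound.

(b) Restoration returns a feasible point nearest to $x_k$. This is an admissible output by Lemma 3, and the bound is a case of Robinson's error bound [11]. For a direct proof, suppose that $\|x_{k+1}-x_k\|/\theta_k\to\infty$ along restoration iterations with $x_k\to\bar x$. The point $\bar x$ is feasible. By (A3), choose $v$ with $\nabla g_j(\bar x)^Tv=-2$ for $j\in I(\bar x)$. For these $j$ we have $g_j(x_k+\theta_kv)\le-\theta_k+o(\theta_k)$, and the other constraints are strictly satisfied near $\bar x$. Hence $x_k+\theta_kv$ is eventually feasible, a contradiction.

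*Remark 9.* An unrestricted restoration phase is harmless in a setting like that of [4]. Suppose that $s_\theta>1$, and that $t_k\le\beta\theta_k$ for large $k$ with a fixed $\beta<1$. Then (A5) can be dropped from Theorem 7.

Indeed, in the proof of Lemma 6 the second bound in (11) improves to $\theta_k-(1-\beta)\alpha\theta_k+C^2\alpha^2$. Put $c=(1-\beta)/(2C^2)$. For large $k$ with $\theta_k>0$, some power $\alpha$ of $\rho$ lies in $(\rho c\theta_k,c\theta_k]$. This step size satisfies (3) and (4) and strictly lowers both $\theta$ and $f$. It is therefore acceptable, by (10) and $\theta_k<u$. Together with Lemma 3, this shows that restoration occurs only finitely often, so the rest of the proof applies.

## 5. A Counterexample

We now show that (A5) cannot simply be deleted.

**Proposition 10.** *For every choice of the scalar parameters of Algorithm 1, there are a convex problem satisfying (A1)–(A4), a starting point, and admissible restoration outputs for which $d_k$ is a nonzero constant and $x_k$ converges to a feasible point that is not a KKT point. In this run,*

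$$f_{k+1}-f_k=(2+o(1))\sqrt{\theta_k}.$$

*Proof.* Write $x=(y,z,w)\in R^3$, take $B_1$ to be the identity, and consider

$$\min\ -y-b_1z-w\quad\text{s.t.}\quad y^2+z\le0,\quad w-1\le0.$$

This problem has a unique minimizer, and its two constraint gradients are linearly independent everywhere.

At a point $x=(0,z,w)$ with $z>0>w$, we have $\theta(x)=z$. With the parameters $B_1$ and $b_1$, the objective of (6) is

$$\tfrac12(d_y-1)^2+\tfrac12(d_w-1)^2+\tfrac12d_z^2+b_1(t-d_z)-1,$$

and the first constraint reads $t-d_z\ge z$. So the solution is $d=(1,0,1)$, $t=z$, and $-\nabla f(x)^Td=2$. The trial points and the minimal step size are given by

$$\begin{gathered}\theta(x+\alpha d)=z+\alpha^2,\qquad f(x+\alpha d)=f(x)-2\alpha,\\ \alpha^{\min}=\omega(z):=\min\{\gamma_\theta,\ \gamma_fz/2,\ \delta z^{s_\theta}/2\}.\end{gathered}$$

Set $\tau_1=u$ and $\varphi_1=0$. Given $\tau_k$, use the intermediate value theorem to choose $z_k\in(0,\tau_k)$ with $z_k+\omega(z_k)^2=\tau_k$. Then put

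$$\tau_{k+1}=(1-\gamma_\theta)z_k,\qquad\varphi_{k+1}=\varphi_k+2\sqrt{\tau_k},\qquad x_k=(0,\ z_k,\ -\varphi_k-b_1z_k).$$

Thus $\theta_k=z_k$ and $f_k=\varphi_k$. We claim that $x_1,x_2,\dots$ is a run of Algorithm 1 in which every iteration is a restoration iteration.

Suppose that this is true before iteration $k$. Then $b_k=b_1$, $B_k=B_1$, and

$$\mathcal F_k=\{\theta\ge\tau_1\}\cup\bigcup_{l<k}\{\theta\ge\tau_{l+1},\ f\ge\varphi_l-\gamma_fz_l\}.$$

Every trial step size $\alpha\ge\omega(z_k)$ gives $\theta=z_k+\alpha^2\ge\tau_k$. If $\theta\ge\tau_1$, the trial point is rejected. Otherwise $\tau_{l+1}\le\theta<\tau_l$ for some $l<k$. Then $\alpha<\sqrt{\tau_l}$, so

$$f=\varphi_k-2\alpha\ge\varphi_{l+1}-2\sqrt{\tau_l}=\varphi_l,$$

and the trial point is again rejected. Restoration is therefore called. It may return $x_{k+1}$, because $z_{k+1}<(1-\gamma_\theta)z_k<\tau_k$ and $\mathcal F_k\subset\{\theta\ge\tau_k\}$. This proves the claim.

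Since $\tau_{k+1}<(1-\gamma_\theta)\tau_k$, the series $\sum\sqrt{\tau_k}$ converges. Hence $x_k\to(0,0,w^*)$ with $w^*<0$, and (A1)–(A4) hold. At the limit the only active gradient is $(0,1,0)$, while $\nabla f=(-1,-b_1,-1)$. So the limit is not a KKT point. Finally, $\omega(z)=O(z)$ gives $\tau_k/z_k\to1$, which yields the formula for $f_{k+1}-f_k$. □

In this example $\theta$ decreases strictly along each restoration segment. The example also does not depend on skipping the update of $b_k$ after restoration: if $b_1\ge1$, then (9) would leave $b_k$ unchanged.

The argument in [7] breaks down at Lemma 15 of that paper, in two places. It uses a lower bound $C(x_K)>C_2\theta(x_K)$ on the step sizes allowed by the filter, which is not established. Also, its inequality (46) implies (47) only when $s_\theta>1$, whereas the algorithm has $s_\theta<1$.

*Remark 11.* If the filter is not augmented after restoration, even feasibility can fail. Take $f(x)=-x$ and $g(x)=4x^2-1$ on $R$, with $B_k=1$, $b_1\ge1$, and $u>3$. From $x=0$, an $f$-type step leads to $x=1$, where $\theta=3$. There the solution of (6) has $d<0$, so restoration is called, and it may return $x=0$. The two steps then repeat forever.

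## 6. Conclusion

Under Jin's assumptions, the line search filter SQP method stops at a KKT point or approaches feasibility, but it need not have a KKT limit point. It does have one when restoration raises the objective by at most $o(\sqrt\theta)$, and this order is sharp. With that correction, the stationarity proof reduces to the monotonicity of $f+\sigma\sqrt\theta$.
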